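# Gate statistics determine the GRU Jacobian spectrum along trajectories and at every fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the state-to-state Jacobian set the local timescales of a recurrent network. For a randomly initialized gated recurrent unit (GRU), Can, Krishnamurthy and Schwab derived the support of the eigenvalue distribution, treating the state as independent of the weights. Here we determine the whole distribution, with both gates active and without that hypothesis. Its logarithmic potential is an explicit variational function of the empirical gate statistics, and its support is described by the Perron root of a $2\times2$ matrix. On the event that the weights have bounded norm, the law fails at a given state with probability at most $\exp(-cN^2/\log^2N)$. It holds at all fixed points simultaneously, along exact trajectories for a time proportional to $N$, and at arbitrarily late times under rounding or extremely weak noise. At fixed times we also find the limit of the spectrum as a set. It can contain outliers that the independence hypothesis misses, and these can lie outside the unit disc while the bulk lies inside.

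**Keywords:** RNN, GRU, random matrix theory, mean-field theory, Kac–Rice formula

## 1. Introduction

Gates allow a recurrent network to adjust how fast each neuron integrates its input and how strongly it drives the others. Their effect on the dynamics can be read from the spectrum of the state-to-state Jacobian. The main theorem of Can, Krishnamurthy and Schwab (2020), hereafter CKS, describes the support of this spectrum for a wide random GRU as a set $\{\mathcal S(\lambda)\ge0\}$, where $\mathcal S$ is built from mean-field averages.

Their derivation uses a self-consistent Born approximation and the *local chaos hypothesis*, which takes the state to be independent of the weights. The hypothesis is hardest to justify at late times and at fixed points, which is where the formula is applied. A fixed point is a function of the weights, and there may be exponentially many of them. CKS also leave the density unresolved when both gates are active.

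We strengthen their theorem in four ways.

1. We find the full eigenvalue distribution and its exact support for general, possibly correlated, gate statistics (Theorem 1).
2. We prove this law for the actual network with a superexponentially small error probability (Theorem 2). This gives access to arbitrarily late times (Corollary 3).
3. We prove it at every fixed point at once (Theorem 4).
4. At fixed times we recover the CKS support and locate all remaining eigenvalues (Theorem 6). Outliers do occur (Proposition 7).

## 2. Prior work

Ahmadian et al. (2015) computed spectra of matrices of the form $M+LXR$ with $X$ random. Krishnamurthy et al. (2022) carried the CKS analysis over to continuous time, again under local chaos. Fioratti et al. (2026) treat gated networks at the zero state. At a fixed number of steps, mean-field limits and Jacobian *singular values* are accessible through Gaussian conditioning (Bolthausen, 2014; Yang, 2019, 2020), which we also use.

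For ungated networks, Stubenrauch et al. (2022) studied fixed points and their Jacobians by methods of statistical physics. Touboul (2027) proved the growth rate of the expected number of fixed points. He combines the Kac–Rice formula with an exact second moment for $\det(A+GB)$ and a self-averaging estimate with error probability $O(1/N)$. Han and Song (2026) also use second moments of determinants to identify spectral measures. Our Lemma 8 is a counterpart of Touboul's computation for the nested product that the reset gate creates.

In random matrix theory, Alt et al. (2019) give spectral inclusion for Kronecker matrices. Alt and Krüger (2024) identify the support for a variance profile with a diagonal deformation. Han (2026a,b) and Collins et al. (2026) prove convergence of eigenvalue distributions for fixed polynomials in random matrices. In these results the coefficients do not depend on the random matrices. For the real Ginibre ensemble itself, deviations have speed $N^2$ (Ben Arous and Zeitouni, 1998). Our main technical step, Proposition 9, reaches speed $N^2/\log^2N$ with an arbitrary mean and degenerate noise. It runs the distance-to-subspace argument of Tao and Vu (2010) at many spectral parameters together.

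Outliers caused by correlations appear in physics treatments of networks with low-rank structure (Schuessler et al., 2020). We locate ours by the determinant reduction of Tao (2013).

Section 3 fixes the model and Section 4 states the results. The longer proofs are in the appendices.

## 3. Problem setup

A *Ginibre matrix* is a real $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Let $X_z,X_r,X_h$ be independent Ginibre matrices, and fix $a_h>0$ and $a_z,a_r\ge0$. With $\sigma$ the logistic function and $\phi=\tanh$, the GRU is

$$
\begin{aligned}
\mathbf z_t&=\sigma(a_zX_z\mathbf h_{t-1}+\mathbf u_{z,t}),&
\mathbf r_t&=\sigma(a_rX_r\mathbf h_{t-1}+\mathbf u_{r,t}),\\
\mathbf y_t&=a_hX_h(\mathbf r_t\odot\mathbf h_{t-1})+\mathbf u_{h,t},&
\mathbf h_t&=\mathbf z_t\odot\mathbf h_{t-1}+(1-\mathbf z_t)\odot\phi(\mathbf y_t).
\end{aligned}\tag{1}
$$

The *drives* $\mathbf u_{k,t}$ collect inputs and biases. We assume $|\mathbf u_{k,t}|\le K_0\sqrt N$ and $\mathbf h_0\in[-1,1]^N$. Unless stated otherwise, these are deterministic or independent of the weights.

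Write $\hat{\mathbf v}$ for the diagonal matrix of a vector $\mathbf v$. The Jacobian $\partial\mathbf h_t/\partial\mathbf h_{t-1}$ is

$$
J_t=\hat{\mathbf z}+\hat{\mathbf p}X_h(\hat{\mathbf r}+\hat{\mathbf q}X_r)+\hat{\mathbf s}X_z,\tag{2}
$$

where, neuron by neuron, $z=z_t$, $r=r_t$ and

$$
p=a_h(1-z)\phi'(y_t),\qquad q=a_rh_{t-1}r(1-r),\qquad s=a_z(h_{t-1}-\phi(y_t))z(1-z).\tag{3}
$$

The *gate statistics* $\nu_t$ are the empirical law of $(z_i,r_i,p_i,q_i,s_i)$, $1\le i\le N$.

**Notation.** Brackets $\langle\cdot\rangle$ denote an average under a law $\nu$ of $(z,r,p,q,s)$. Let $\mathcal P_K$ be the weakly compact set of laws for which

$$
0\le z\le1,\quad 0<r\le1,\quad 0<p\le K,\quad |q|\le Kr,\quad |s|\le K,\quad \langle\log^2p+\log^2r\rangle\le K .
$$

Put $\mathcal E=\{\max_k\|X_k\|\le3\}$. The standard bound $\mathbb P(\|X_k\|>2+x)\le e^{-Nx^2/2}$ gives $\mathbb P(\mathcal E^c)\le3e^{-N/2}$. Since $|\log\sigma(x)|\le1+|x|$ and $|\log\phi'(x)|\le2|x|$, on $\mathcal E$ the statistics of every state lie in one set $\mathcal P_K$, with $K$ depending only on $K_0$ and the $a_k$.

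We write $\mu_J$ for the empirical eigenvalue distribution of $J$, $d_W$ for the Wasserstein-1 distance, and
$$\omega_N=N^2/\log^2N.$$
Positive constants $c,C$ do not depend on $N$ and may change from line to line. Probability bounds are asserted for all sufficiently large $N$.

## 4. Spectral theory for the GRU

### 4.1 Spectral density and support

For $\nu\in\mathcal P_K$ and $\lambda\in\mathbb C$, define

$$
D=(1+\tau q^2)|\lambda-z|^2+(\alpha p^2+\tau s^2)\Big(r^2+\beta q^2+\frac\beta\tau\Big),
$$

$$
\Phi_\nu(\lambda)=\frac12\sup_{\alpha,\beta>0}\ \inf_{\tau>0}\ \big\{\langle\log D\rangle-\alpha-\beta\big\}.\tag{4}
$$

Let $\operatorname{supp}z\subset[0,1]$ be the support of the law of $z$. For $\lambda\notin\operatorname{supp}z$, let $\kappa(\lambda)$ be the largest eigenvalue of

$$
T(\lambda)=\begin{pmatrix}
\Big\langle \dfrac{s^2}{|\lambda-z|^2}\Big\rangle&\Big\langle \dfrac{p^2}{|\lambda-z|^2}\Big\rangle\\[3mm]
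\Big\langle q^2+\dfrac{r^2s^2}{|\lambda-z|^2}\Big\rangle&\Big\langle \dfrac{r^2p^2}{|\lambda-z|^2}\Big\rangle
\end{pmatrix}.\tag{5}
$$

**Theorem 1 (Spectral law and its support).** *For $\nu\in\mathcal P_K$, the distribution $\mu_\nu=\frac1{2\pi}\Delta\Phi_\nu$ is a probability measure, and $\Phi_\nu(\lambda)=\int\log|\lambda-w|\,d\mu_\nu(w)$. The map $\nu\mapsto\mu_\nu$ is continuous for $d_W$, and*

$$
\operatorname{supp}\mu_\nu=\operatorname{supp}z\ \cup\ \{\lambda\notin\operatorname{supp}z:\ \kappa(\lambda)\ge1\}.\tag{6}
$$

The proof is in Appendix A. As a check, $z=q=s=0$ and $p=r=1$ give $\Phi_\nu=(|\lambda|^2-1)/2$ on the unit disc, which is the circular law.

### 4.2 The law holds without the local chaos hypothesis

Our main result compares the true Jacobian with the law built from its own gate statistics.

**Theorem 2 (Spectral law for the GRU).** *For every $\delta>0$ there is $c>0$, depending only on $\delta$, $K_0$ and the $a_k$, such that*

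$$
\mathbb P\big(\mathcal E\cap\{d_W(\mu_{J_t},\mu_{\nu_t})>\delta\}\big)\le\exp\Big(-\frac{cN^2}{\log^2N}\Big),\tag{7}
$$

*uniformly in the initial state, the drives and the time $1\le t\le cN$.*

The proof occupies Appendices B and C. The exponent in (7) is much larger than the dimension of the state space, and this lets us go beyond $t=cN$.

**Corollary 3 (Late times).** *For every $\delta>0$ there is $c'>0$ with the following properties.*

*(a) Suppose states and drives are stored in a fixed format with at most $c'N/\log^2N$ bits per coordinate, and (2) is evaluated at the stored values. With probability at least $1-4e^{-N/2}$, we have $d_W(\mu_{J_t},\mu_{\nu_t})\le\delta$ for all $t\ge1$, all initial states and all drives, even if these are chosen with knowledge of the weights.*

*(b) Suppose instead that after each step $\mathbf h_t$ is replaced by $(1-\theta)\mathbf h_t+\theta\boldsymbol\xi_t$. Here the $\boldsymbol\xi_t$ are independent and uniform on $[-1,1]^N$, and $e^{-c'N/\log^2N}\le\theta\le1$. Then (7) holds with constant $c'$, uniformly over all $t\ge1$.*

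*Proof.* For (a), apply (7) with $t=1$ to every representable state and drive. There are at most $2^{4c'\omega_N}$ of these, so a union bound suffices. For (b) with $t\ge2$, the conditional density of $\mathbf h_{t-1}$ given the weights is at most $(2\theta)^{-N}$. Integrating the one-step bound over the cube gives $\theta^{-N}e^{-c\omega_N}$. ∎

### 4.3 Every fixed point obeys the law

Let the drives be constant in time. Write $J(\mathbf h)$ and $\nu(\mathbf h)$ for the Jacobian and gate statistics of one step from $\mathbf h$.

**Theorem 4 (All fixed points).** *For every $\delta>0$, with probability at least $1-4e^{-N/2}$, every fixed point $\mathbf h$ of (1) satisfies $d_W(\mu_{J(\mathbf h)},\mu_{\nu(\mathbf h)})\le\delta$.*

There is no rounding or noise here, and the fixed point need not have mean-field statistics. The proof is in Appendix D. We obtain an instability criterion in terms of the empirical version of the CKS shaping parameter,
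$$\rho_0^2=a_h^2\langle\phi'(y)^2r^2\rangle+a_h^2\langle\phi'(y)^2\rangle\langle q^2\rangle .$$

**Corollary 5 (Extensive instability).** *For every $\delta>0$ there is $c>0$ such that, with probability at least $1-4e^{-N/2}$, every fixed point with $\rho_0^2\ge1+\delta$ has at least $cN$ eigenvalues outside the closed unit disc.*

*Proof.* At a fixed point $s=0$ and $a_h\phi'(y)=p/(1-z)$. The laws in $\mathcal P_K$ with $s=0$, $p\le a_h(1-z)$ and $\rho_0^2\ge1+\delta$ form a compact set. For such a law, $\kappa>1$ is equivalent to $T_{22}+T_{12}T_{21}>1$, and this expression increases to $\rho_0^2$ as $\lambda\downarrow1$. By (6), $\int\min\{1,(|\lambda|-1)_+\}\,d\mu_\nu>0$. Continuity and compactness give a uniform positive lower bound. Now apply Theorem 4. ∎

### 4.4 Mean-field limit: the spectral curve and its outliers

In this subsection $t$ is fixed and there is no input. The drives are biases with independent $\mathcal N(b_k,v_k)$ entries. The entries of $\mathbf h_0$ are independent copies of a variable $h_0\in[-1,1]$ with $\mathbb Eh_0^2>0$. Weights, biases and initial state are independent.

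We write the mean-field theory of CKS in operator form. Take independent scalar variables $h_0$, $u_k\sim\mathcal N(b_k,v_k)$ and $g_{k,j}\sim\mathcal N(0,1)$, for $k\in\{z,r,h\}$ and $j\le t$. Run (1) on scalar random variables, with $X_k$ replaced by operators $\mathsf X_k$ on $L^2$ that are defined recursively. Let $e_1,\dots,e_t$ be the Gram–Schmidt orthonormalization of $h_0,\dots,h_{t-1}$, and let $e'_1,\dots,e'_t$ be that of $r_1h_0,\dots,r_th_{t-1}$. Set

$$
\mathsf X_ze_j=g_{z,j},\qquad \mathsf X_re_j=g_{r,j},\qquad \mathsf X_he'_j=g_{h,j},
$$

and let each operator vanish on the orthogonal complement of these vectors. Appendix E shows that this is well defined. The three preactivations are then the independent Gaussian processes of CKS.

With $p,q,s$ given by (3), the function in the CKS theorem is

$$
\mathcal S(\lambda)=\mathbb E[r^2+q^2]\ \mathbb E\frac{p^2}{|\lambda-z|^2}+\mathbb E\frac{s^2}{|\lambda-z|^2}-1 .
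$$

We also introduce the *mean-field Jacobian*
$$\mathsf J_t=z+p\,\mathsf X_h(r+q\,\mathsf X_r)+s\,\mathsf X_z .$$
It is multiplication by $z$ plus an operator of finite rank.

**Theorem 6 (Limit of the spectrum).** *As $N\to\infty$, the following limits hold in probability.*

*(a) $\mu_{J_t}\to\mu_{\bar\nu}$, where $\bar\nu$ is the mean-field law of $(z,r,p,q,s)$. The support of $\mu_{\bar\nu}$ is $\Sigma_t=\overline{\{\mathcal S\ge0\}}$.*

*(b) The spectrum of $J_t$ converges in Hausdorff distance to $\Sigma_t\cup\operatorname{spec}\mathsf J_t$. The points of this set outside $\Sigma_t$ are the zeros there of*

$$
f(\lambda)=\det\left[I_{2t}-\mathbb E\begin{pmatrix}
\dfrac{e_i\,s\,g_{z,j}}{\lambda-z}&\dfrac{e_i\,p\,g_{h,j}}{\lambda-z}\\[3mm]
e_i'\Big(q\,g_{r,j}+\dfrac{rs\,g_{z,j}}{\lambda-z}\Big)&\dfrac{e'_i\,rp\,g_{h,j}}{\lambda-z}
\end{pmatrix}_{i,j\le t}\right].\tag{8}
$$

The proof is in Appendix E. The determinant (8) records the correlations between state and weights that local chaos discards, and they can change the spectral radius.

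**Proposition 7 (The reset gate can create an unstable outlier).** *There are parameters with $a_z=0$ for which $\Sigma_1\subset\{|\lambda|<0.8\}$, while $J_1$ has an eigenvalue converging to a real number larger than $1.4$.*

*Proof.* Take $h_0=1$, $a_z=b_z=0$ and all $v_k=0$. Then $z=1/2$, $s=0$ and $r=\sigma(b_r+a_rg_r)$. Also $y=b_h+\varsigma g_h$, where $\varsigma^2=a_h^2\mathbb Er^2$. The set $\Sigma_1$ is the disc $|\lambda-\frac12|\le\rho/2$. Gaussian integration by parts gives $f(\lambda)=1-\chi/(2\lambda-1)$. Here

$$
\rho^2=\varsigma^2\,\mathbb E[\phi'(y)^2]\Big(1+\frac{\mathbb Eq^2}{\mathbb Er^2}\Big),\qquad
\chi=\varsigma^2\,\mathbb E[\phi''(y)]\Big(1+\frac{\mathbb E[rqg_r]}{\mathbb Er^2}\Big).
$$

Let $b_r\to-\infty$, adjusting $a_h$ to keep $\varsigma$ fixed. Then $e^{-b_r}r\to e^{a_rg_r}$ and $q/r\to a_r$. By dominated convergence the two ratios tend to $a_r^2$ and $2a_r^2$.

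Now put $b_h=-1$ and $\varsigma=1/(2a_r\phi'(1))$, and let $a_r\to\infty$. We get $\rho\to1/2$ and $\chi\to\sinh1\cosh1>1.81$. Hence suitable finite parameters give $(1+\rho)/2<0.8$ and $(1+\chi)/2>1.4$. ∎

Thus the CKS formula for the spectral radius at $a_z=0$ gives the edge of the bulk, which can be strictly smaller than the spectral radius. The example concerns a transient with nonzero biases and does not conflict with their steady-state simulations.

## 5. Discussion

Local chaos predicts the eigenvalue distribution of the GRU Jacobian correctly, even at fixed points, which are determined by the weights. It can fail for individual eigenvalues.

Several questions remain. Trajectories in exact arithmetic without noise are covered only up to time $cN$. At growing times and at fixed points, our results express the spectrum through the empirical gate statistics. We do not prove that these statistics follow the stationary mean-field equations, and we locate outliers only at fixed times. We have not treated non-Gaussian weights or the LSTM, and we do not know whether the logarithms in (7) are necessary.

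## Appendix A. The limiting law: proof of Theorem 1

Put $d=\lambda-z$ and write $D=D^-/\tau+D^0+D^+\tau$, where

$$
D^-=\alpha\beta p^2,\qquad D^0=|d|^2+\beta s^2+\alpha p^2(r^2+\beta q^2),\qquad D^+=q^2|d|^2+s^2(r^2+\beta q^2).
$$

Let $\psi(\alpha,\beta)=\inf_\tau\langle\log D\rangle$. This function is nondecreasing in each argument.

### A.1 Second moment of the characteristic polynomial

**Lemma 8.** *Let $\nu\in\mathcal P_K$ be the empirical law of deterministic vectors $\mathbf z,\mathbf r,\mathbf p,\mathbf q,\mathbf s$. Let $J^0$ be the matrix (2) formed from these vectors and independent Ginibre matrices. Then, for all $\lambda$,*
$$\frac1{2N+1}\le e^{-2N\Phi_\nu(\lambda)}\,\mathbb E|\det(\lambda-J^0)|^2\le30N^2 .$$

*Proof.* By the Schur complement formula, $\det(\lambda-J^0)=\det(L_0-\mathcal X)$, where

$$
L_0=\begin{pmatrix}\lambda-\hat{\mathbf z}&0\\-\hat{\mathbf r}&I\end{pmatrix},\qquad
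\mathcal X=\begin{pmatrix}\hat{\mathbf s}X_z&\hat{\mathbf p}X_h\\ \hat{\mathbf q}X_r&0\end{pmatrix}.\tag{9}
$$

Expand the determinant in monomials in the entries of $\mathcal X$. Distinct monomials are orthogonal in $L^2$. Each corresponds to a partial matching of rows to columns, and its coefficient is, up to sign, the complementary minor of $L_0$. That minor factorizes over the $2\times2$ blocks of the neurons. It vanishes unless each neuron loses equally many rows and columns.

Mark a row by $\tau$ if it is matched into the first block column, and by $\alpha$ if it is matched into the second. Mark each matched column in the first block by $\beta/\tau$. The contributions of one neuron, including the variances without their factors $1/N$, are:

| Removed | Weight |
|---|---|
| nothing | $\lvert d\rvert^2$ |
| row 1, column 1 | $(\alpha p^2+\tau s^2)\beta/\tau$ |
| row 1, column 2 | $(\alpha p^2+\tau s^2)r^2$ |
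| row 2, column 1 | $0$ |
| row 2, column 2 | $\tau q^2\lvert d\rvert^2$ |
| everything | $(\alpha p^2+\tau s^2)\beta q^2$ |

These sum to $D$. The numbers of rows and columns assigned to each block column agree exactly when the total power of $\tau$ is zero. A term $\alpha^j\beta^l\tau^0$ then represents $j!\,l!$ matchings, each with a factor $N^{-j-l}$. Since $j!N^{-j}=N\int_0^\infty\alpha^je^{-N\alpha}d\alpha$, we obtain

$$
\mathbb E|\det(\lambda-J^0)|^2=N^2\iint_{\alpha,\beta>0}e^{-N(\alpha+\beta)}\,[\tau^0]\prod_iD_i\ d\alpha\,d\beta .\tag{10}
$$

We claim that the constant term lies between $e^{N\psi}/(2N+1)$ and $e^{N\psi}$. The upper bound holds because all coefficients are nonnegative. If every $D_i^+$ vanishes, there is equality. Otherwise the infimum is attained at some $\tau_*\in(0,\infty)$. Each polynomial $\tau D_i$ has only real roots, because

$$(D^0)^2\ge4(|d|^2+\beta s^2)\,\alpha p^2(r^2+\beta q^2)\ge4D^-D^+ .$$

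So $x^N\prod_iD_i(\tau_*x)/D_i(\tau_*)$ is the generating function of a sum of at most $2N$ independent Bernoulli variables. Its mean is $N$, since $\tau_*$ is a minimizer. An integer mean of such a sum is a mode (Darroch, 1964). The coefficient of $x^N$ is therefore at least $1/(2N+1)$, which proves the claim.

For the lower bound in the lemma, restrict (10) to $\alpha\ge\alpha_0$, $\beta\ge\beta_0$, use monotonicity of $\psi$, and optimize over $\alpha_0,\beta_0$. For the upper bound let $\theta=1+1/N$. Since $\psi(\alpha,\beta)\le\psi(\alpha/\theta,\beta/\theta)+2\log\theta$, we have
$$N(\psi-\alpha-\beta)\le2N\Phi_\nu+2-(\alpha+\beta)/2 .$$
Integration gives the factor $4e^2N^2\le30N^2$. ∎

### A.2 Continuity and subharmonicity

Let $\lambda$ range over a compact set and $\nu$ over $\mathcal P_K$. From $D\ge\alpha p^2r^2$ we get $\psi(1,1)\ge-C$. Taking $\tau=1$ gives $\psi\le C+\log(1+\alpha)+\log(1+\beta)$. So the supremum in (4) may be restricted to $\alpha,\beta\le C$. By monotonicity, restricting it further to $\alpha,\beta\ge\delta$ changes it by at most $2\delta$.

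Moving $\tau$ to the nearest point of $[1/M,M]$ increases $D$ by at most $C/M$. It therefore increases $\langle\log D\rangle$ by at most $\langle\log(1+C/(M\delta p^2r^2))\rangle$, which tends to zero uniformly on $\mathcal P_K$ as $M\to\infty$. On the remaining compact range of $(\alpha,\beta,\tau)$, the function $\log D$ is bounded in $L^2(\nu)$, so $\langle\log D\rangle$ is jointly continuous. Hence $(\nu,\lambda)\mapsto\Phi_\nu(\lambda)$ is continuous.

The empirical laws of independent samples from $\nu$ converge to $\nu$ and eventually lie in $\mathcal P_{K+1}$. By Lemma 8, $\Phi_\nu$ is a locally uniform limit of the subharmonic functions $\frac1{2N}\log\mathbb E|\det(\lambda-J^0)|^2$. So it is subharmonic.

### A.3 The support

Let $\lambda\notin\operatorname{supp}z$ and put $\Phi^0=\langle\log|d|\rangle$. Letting $\alpha,\beta\to0$ shows that $\Phi_\nu\ge\Phi^0$. Define
$$x=\tau q^2+|d|^{-2}(\alpha p^2+\tau s^2)(r^2+\beta/\tau).$$
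Then $1+x\le D/|d|^2\le(1+\tau q^2)(1+x-\tau q^2)\le e^x$, and

$$
\inf_\tau\langle x\rangle=\ell(\alpha,\beta):=\beta T_{11}+\alpha T_{22}+2\sqrt{\alpha\beta T_{12}T_{21}},\qquad
\max_{\alpha+\beta=1}\ell=\kappa .\tag{11}
$$

The last identity is the Rayleigh formula for the symmetrization of $T$.

**Points with $\kappa<1$.** The bound $D/|d|^2\le e^x$ gives $\Phi_\nu=\Phi^0$ near such a point, and $\Phi^0$ is harmonic. This covers the exterior of a disc whose radius depends only on $K$, and $\Phi^0=\log|\lambda|+o(1)$ at infinity. By the Riesz representation, $\Phi_\nu$ is the potential of a probability measure supported in the right side of (6). Continuity of $\mu_\nu$ follows from A.2.

**Points with $\kappa>1$.** Let $\lambda_0$ be such a point. We first show that $\Phi_\nu(\lambda_0)>\Phi^0(\lambda_0)$. Choose $\alpha,\beta>0$ with $\alpha+\beta=1$ and $\ell>1$. The variable $x$ is homogeneous of degree one in $(\alpha,\beta,\tau)$. If $\Phi_\nu=\Phi^0$ at $\lambda_0$, then testing (4) at $(\varepsilon\alpha,\varepsilon\beta)$ gives $\tau_\varepsilon$ with
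$$\varepsilon^{-1}\langle\log(1+\varepsilon x(\tau_\varepsilon))\rangle\le1+\varepsilon .$$
Let $\varepsilon\to0$ along a sequence on which $\tau_\varepsilon$ converges in $[0,\infty]$. Fatou's lemma gives $\ell\le1$, a contradiction.

Since $D\ge|d|^2\ge c$, the truncation of $\tau$ in A.2 shows that $\psi$ is continuous on $[0,C]^2$. Fix a maximizer $(\alpha,\beta)$ at $\lambda_0$ in this square, and regard $\psi$ as a function of $\lambda$. Then $\psi-\alpha-\beta\le2\Phi_\nu$, with equality at $\lambda_0$. It suffices to show that $\psi$ is smooth near $\lambda_0$ with $\Delta\psi>0$, since then $\Phi_\nu$ cannot be harmonic near $\lambda_0$.

Suppose first that $\alpha\beta=0$, or that $q=s=0$ almost surely. Then $\psi=\langle\log(|d|^2+b)\rangle$, where $b=D^0-|d|^2\ge0$ does not depend on $\lambda$. It is not almost surely zero, because $\Phi_\nu>\Phi^0$. Thus $\Delta\psi=\langle4b/(|d|^2+b)^2\rangle>0$.

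In the remaining case $F=\langle\log D\rangle$ tends to infinity as $u=\log\tau\to\pm\infty$. We use the computation behind the minimum principle of Kiselman (1978). Writing $u=w+\bar w$, we have $D=\alpha p^2r^2(1+\sum_j|f_j|^2)$ with each $f_j$ holomorphic in $(\lambda,w)$. Two of these functions are
$$f_1=\frac{\lambda-z}{\sqrt\alpha\,pr},\qquad f_2=\frac{\sqrt\beta}{r}\,e^{-w},$$
and their differentials are independent. As $\log(1+|\cdot|^2)$ is strictly plurisubharmonic, the complex Hessian of $F$ in $(\lambda,w)$ is positive definite. In particular $F_{uu}>0$, so the minimizer is unique and smooth in $\lambda$, and
$$\tfrac14\Delta\psi=F_{\lambda\bar\lambda}-|F_{\lambda u}|^2/F_{uu}>0 .$$

**Points with $\kappa=1$.** Fix a maximizer in (11) and vary $\lambda$. The function $\beta T_{11}+\alpha T_{22}$ is nonzero, hence strictly subharmonic. The function $\sqrt{T_{12}T_{21}}$ is subharmonic, because each factor is log-subharmonic or zero. So $\ell$ has no local maximum, and there are points with $\kappa>1$ arbitrarily close.

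**Points of $\operatorname{supp}z$.** By Fubini's theorem, $T_{22}$ has infinite area integral over every disc about such a point. The disc therefore contains nonreal points with $\kappa\ge T_{22}>1$.

Since the support is closed, (6) follows. ∎

## Appendix B. A superexponential bound for small singular values

Fix $R\ge2$ and let $\operatorname{av}$ denote the average over the disc $\mathbb D=\{|\lambda|\le R\}$. For every $w\in\mathbb C$,

$$\operatorname{av}\log|\lambda-w|\ge\log R-\tfrac12>0.\tag{12}$$

Write $\operatorname{vol}V=\det(V^*V)^{1/2}$, and define
$$\Psi_J^\eta(\lambda)=\frac1{2N}\log\det\big((\lambda-J)^*(\lambda-J)+\eta^2\big),\qquad\Psi_J=\Psi_J^0 .$$

**Proposition 9.** *Given $K$ and $R$, there is $C$ such that for each $\epsilon\in(0,1/4)$ there are $\eta,c>0$ with the following property. Let $J=M+AGP$, where:*

- *$G$ is Ginibre and $M$ is any deterministic real matrix;*
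- *$P$ is a deterministic orthogonal projection of corank at most $\epsilon N$;*
- *$A$ is deterministic and diagonal with entries in $(0,K]$, and any $j\le\epsilon N$ of its diagonal entries have product at least $e^{-K\sqrt{Nj}}$.*

*Then*
$$\mathbb P\big(\|J\|\le R,\ \operatorname{av}(\Psi_J^\eta-\Psi_J)>C\sqrt\epsilon\big)\le e^{-c\omega_N}.$$

Throughout this appendix $C$ does not depend on $\epsilon$. Put
$$n=\lfloor\epsilon N\rfloor,\qquad k=\lfloor\epsilon N/\log^2N\rfloor .$$
Call an event *negligible* if its probability is at most $e^{-c\omega_N}$.

Choose a real orthonormal basis $e_1,\dots,e_N$ whose first $n_0$ vectors span $\ker P$. "Columns" refer to this basis. The first $n_0$ columns of $J$ are deterministic. The others are $Me_l+Ag_l$, with independent $g_l\sim\mathcal N(0,I/N)$. Let $d_l(\lambda)$ be the distance from column $l$ of $\lambda-J$ to the complex span of the earlier columns. Then $N\Psi_J=\sum_l\log d_l$.

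### B.1 Two Gaussian estimates

Let $V$ be a complex $N\times j$ matrix with $j\le\epsilon N$, let $x\in\mathbb C^N$, and let $g\sim\mathcal N(0,I/N)$. By multilinearity of the exterior product, we can replace each column of $V$ by its real or imaginary part so that the resulting $V'$ has $\operatorname{vol}V'\ge2^{-j}\operatorname{vol}V$. Cauchy–Binet gives $\operatorname{vol}(AV')\ge e^{-K\sqrt{Nj}}\operatorname{vol}V'$. The corresponding real or imaginary parts of the coordinates of $V^T(x+Ag)$ thus form a real Gaussian vector $\xi$ with

$$
(\det\operatorname{Cov}\xi)^{1/2}\ge(4N)^{-j/2}e^{-K\sqrt{Nj}}\operatorname{vol}V.\tag{13}
$$

Now let $d$ be the distance from $x+Ag$ to a fixed complex subspace of codimension at least $m$, where $k\le m\le n$. Choose $V$ with $m$ orthonormal columns such that $V^T$ annihilates the subspace. Then $d\ge|\xi|$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, so (13) gives $\mathbb P(d\le u)\le(ue^{C\sqrt{N/m}})^m$. Integrating,

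$$\mathbb E\,d^{-k/2}\le\exp\big(Ck\sqrt{N/m}\big).\tag{14}$$

### B.2 All but the last $k$ columns

We use the following consequence of the Jensen and Markov inequalities. If $\mathbb Ee^{kZ(\lambda)/2}\le e^{C\sqrt\epsilon Nk}$ for almost every $\lambda\in\mathbb D$, then $\operatorname{av}Z\le(2C+2)\sqrt\epsilon N$ outside a negligible event.

**Columns $l\le n_0$.** The product of these $d_l$ is at least the modulus of the characteristic polynomial of the compression of $J$ to $\ker P$. By (12), $\sum_{l\le n_0}\operatorname{av}\log d_l\ge0$.

**Columns $n_0<l\le N-n$.** Let $Y$ consist of these columns of $\lambda-J$, projected orthogonally to the first $n_0$ columns. The product of their $d_l$ is $\operatorname{vol}Y$. Expansion in principal minors gives

$$
\frac{\det(Y^*Y+\eta^2)}{\det Y^*Y}=\sum_I\eta^{2|I|}\Big(\frac{\operatorname{vol}Y_{I^c}}{\operatorname{vol}Y}\Big)^2,
$$

where $Y_{I^c}$ omits the columns in $I$. Expose those columns last. Then $\operatorname{vol}Y/\operatorname{vol}Y_{I^c}$ is a product of $|I|$ successive distances, each satisfying (14) conditionally, with $m=n$. By Minkowski's inequality, the sum has $L^{k/4}$ norm at most
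$$(1+\eta^2e^{C/\sqrt\epsilon})^N\le e^{\sqrt\epsilon N},$$
once we choose $\eta=e^{-C'/\sqrt\epsilon}$ with $C'$ large.

Padded with zero columns, $Y$ differs from $\lambda-J$ by rank at most $3\epsilon N$. On $\{\|J\|\le R\}$, interlacing of singular values and $\eta\le1$ give

$$\log\det(Y^*Y+\eta^2)\ge2N\Psi_J^\eta-3\epsilon N\log(1+4R^2/\eta^2)\ge2N\Psi_J^\eta-C\sqrt\epsilon N .$$

So on $\{\|J\|\le R\}$, outside a negligible event, these columns contribute at least $N\operatorname{av}\Psi_J^\eta-C\sqrt\epsilon N$ to $\sum_l\operatorname{av}\log d_l$.

**Columns $N-n<l\le N-k$.** Apply (14) successively with $m=N-l+1$. Since $\sum_{m\le n}\sqrt{N/m}\le2\sqrt\epsilon N$, these columns contribute at least $-C\sqrt\epsilon N$ outside a negligible event.

### B.3 The last $k$ columns

A single value of $\lambda$ gives only an exponential bound for the last columns, so we use many values together. Fix $m=N-l+1\le k$ and put $b=\lceil k/m\rceil$, so that $k\le bm\le2k$. Define

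$$
E=[e_l,\dots,e_N],\qquad\mathcal K_m=\operatorname{vol}\big[E,\ J^TE,\ \dots,\ (J^T)^{b-1}E\big].
$$

This Krylov volume depends only on the first $l-1$ columns of $J$. Indeed, changing the other columns adds a matrix of the form $EB$ to $J^T$. By induction, this changes each block $(J^T)^jE$ by a combination of earlier blocks.

Condition on the first $l-1$ columns, and assume that the matrix they form has norm at most $R$. Fix distinct $\lambda_1,\dots,\lambda_b\in\mathbb D$ and put $\mathcal V=\prod_{i<j}|\lambda_i-\lambda_j|$. For each $j$, choose $V_j$ with $m$ orthonormal columns such that $V_j^T(\lambda_j-J)e_i=0$ for all $i<l$. We claim that

$$
\operatorname{vol}[V_1,\dots,V_b]\ge C^{-b^2m}N^{-3bm}\,\mathcal V^m\,\mathcal K_m.\tag{15}
$$

To prove this, replace the last $m$ columns of $J$ by an auxiliary $N\times m$ matrix $\Gamma$, and call the result $\tilde J$. Then
$$(\lambda_j-\tilde J^T)V_j=Ew_j,\qquad w_j=\lambda_jE^TV_j-\Gamma^TV_j .$$

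We can choose $\Gamma$ with $\|\Gamma\|\le3$ and $s_{\min}(w_j)\ge N^{-3}$ for all $j$. To see this, draw its entries as independent complex Gaussians of variance $1/N$. Each $w_j$ then has independent entries of that variance. Its least singular value is at least $m^{-1/2}$ times the least distance from a column to the span of the others, so $\mathbb P(s_{\min}(w_j)\le u)\le m^2Nu^2$. A union bound gives the required $\Gamma$.

Let $\pi(x)=\prod_i(\lambda_i-x)$ and $\pi_j(x)=\pi(x)/(\lambda_j-x)$. Then
$$\pi(\tilde J^T)V_j=\pi_j(\tilde J^T)Ew_j .$$
The coefficient matrix of $\pi_1,\dots,\pi_b$ has determinant of modulus $\mathcal V$, as one sees by evaluating at the $\lambda_i$. So the right sides together have volume $\mathcal V^m\mathcal K_m\prod_j|\det w_j|$. Since $\|\pi(\tilde J^T)\|\le C^b$, (15) follows.

Apply (13) to $V=[V_1,\dots,V_b]$ and column $l$. The shift now varies from block to block, which does not affect the covariance. We obtain a Gaussian vector $\xi\in\mathbb R^{bm}$ with variances at most $1$. Each of its $m$ coordinates in block $j$ has modulus at most $d_l(\lambda_j)$. With $\tilde d_l=\min(d_l,1)$,

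$$
\prod_j\tilde d_l(\lambda_j)^{-m/2}\le\prod_{i=1}^{bm}\big(1+|\xi_i|^{-1/2}\mathbf 1_{|\xi_i|<1}\big).
$$

Expand the right side and bound each marginal density by its maximum. By Fischer's inequality, every principal minor of $\operatorname{Cov}\xi$ is at least $\det\operatorname{Cov}\xi$. The expectation is therefore at most $3^{bm}(\det\operatorname{Cov}\xi)^{-1/2}$. Using (13), (15) and $k\log N\le\sqrt{Nk}$, we get

$$
\mathbb E_l\Big[\mathcal K_m\,\mathcal V^m\prod_j\tilde d_l(\lambda_j)^{-m/2}\Big]\le e^{Cb\sqrt{Nk}},
$$

where $\mathbb E_l$ integrates over $g_l$.

Average this over independent uniform $\lambda_1,\dots,\lambda_b\in\mathbb D$. By (12), $\log\mathcal V$ has nonnegative mean. With $Z_l=-\operatorname{av}\log\tilde d_l\ge0$, Jensen's inequality and $bm\ge k$ give
$$\mathbb E_l\big[\mathcal K_me^{kZ_l/2}\big]\le e^{Cb\sqrt{Nk}}.$$
Moreover,

$$\sqrt{Nk}\sum_{m\le k}\lceil k/m\rceil\le Ck\sqrt{Nk}\log N\le C\sqrt\epsilon Nk.\tag{16}$$

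The event $\{\|J\|\le R\}$ implies the norm assumption at every step. Successive conditioning therefore yields

$$
\mathbb E\Big[\mathbf 1_{\|J\|\le R}\prod_{m\le k}\mathcal K_m\ \exp\Big(\frac k2\sum_{l>N-k}Z_l\Big)\Big]\le e^{C\sqrt\epsilon Nk}.\tag{17}
$$

### B.4 The Krylov volumes are not too small

Fix $m$. Let $v_1,v_2,\dots$ be the Gram–Schmidt vectors of the columns defining $\mathcal K_m$, and put

$$
\gamma_i=\operatorname{dist}\big(J^Tv_i,\operatorname{span}(v_1,\dots,v_{i+m-1})\big),\qquad
\theta_i=\operatorname{dist}\big(Av_i,\operatorname{span}(Av_1,\dots,Av_{i-1})\big).
$$

The Gram–Schmidt length of column $i+m$ is $\gamma_i$ times that of column $i$. Hence
$$\mathcal K_m=\prod_{j=1}^{b-1}\prod_{i\le jm}\gamma_i .$$
By Cauchy–Binet, $\prod_{i\le jm}\theta_i\ge e^{-K\sqrt{2Nk}}$.

Reveal $G^TAv_1,G^TAv_2,\dots$ in order. Before step $i$, the vectors $v_1,\dots,v_{i+m-1}$ are known. Conditionally, $J^Tv_i$ is a known vector plus $\theta_iPg$, with $g\sim\mathcal N(0,I/N)$. The part of the range of $P$ orthogonal to $v_1,\dots,v_{i+m-1}$ has dimension at least $N/2$. Projecting onto it gives
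$$\mathbb P(\gamma_i/\theta_i\le u\mid\text{past})\le(Cu)^{N/2},\qquad\mathbb E\big[(\gamma_i/\theta_i)^{-N/4}\mid\text{past}\big]\le C^N .$$

By Markov's inequality, $\prod_{i\le jm}(\gamma_i/\theta_i)\ge e^{-Ck}$ except with probability $e^{-Nk}$. Take a union bound over $j$ and $m$. Outside a negligible event, $\mathcal K_m\ge e^{-Cb\sqrt{Nk}}$ for every $m\le k$, and then $\prod_m\mathcal K_m\ge e^{-C\sqrt\epsilon Nk}$ by (16).

Now (17) and Markov's inequality give $\sum_{l>N-k}Z_l\le C\sqrt\epsilon N$ on $\{\|J\|\le R\}$, outside a negligible event. Together with B.2, this proves Proposition 9. ∎

## Appendix C. The recurrent network: proof of Theorem 2

We first freeze the diagonal matrices and allow the weights to be prescribed on a subspace.

**Proposition 10.** *Given $K$ and $\delta>0$, there is $c>0$ with the following property. Let $J$ have the form (2), with deterministic diagonal matrices whose empirical law is $\nu\in\mathcal P_K$, and with*

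$$X_k=G_kP_k+H_k.\tag{18}$$

*Here the $G_k$ are independent Ginibre matrices, the $P_k$ are deterministic orthogonal projections of corank at most $cN$, and the $H_k$ are deterministic with $H_kP_k=0$ and $\|H_k\|\le3$. Then*
$$\mathbb P(\mathcal E\cap\{d_W(\mu_J,\mu_\nu)>\delta\})\le e^{-c\omega_N}.$$

*Proof.* Choose $R\ge2$, depending only on $K$, so that $\|J\|\le R/2$ on $\mathcal E$ and $\mu_\nu$ is supported in $|\lambda|\le R/2$.

**Step 1: singular values of the reset factor.** Let $n(x;Y)$ count the singular values of $Y$ below $x$. Put $B=\operatorname{diag}(q_i/r_i)$ and $W_0=I+BG_r$. We claim that, for each small fixed $x>0$,

$$n(x;W_0)\le CxN\quad\text{except with probability }e^{-c(x)N^2}.\tag{19}$$

Split the indices into those with $|B_{ii}|\le1/6$ and the rest. When $\|G_r\|\le3$, the diagonal block of $W_0$ on the first set has inverse of norm at most $2$. Its Schur complement is $B_1(G_{11}+M)$, where $B_1$ and $G_{11}$ are the blocks on the second set and $M$ is independent of $G_{11}$. The triangular elimination factors and their inverses are bounded, and $\|B_1^{-1}\|\le6$. Hence $n(x;W_0)\le n(Cx;G_{11}+M)$.

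Delete $m=\lceil xN\rceil+1$ columns from $G_{11}+M$ and call the result $Y$. (If there are at most $m$ columns, the count is already at most $m$.) The trace of $(Y^TY)^{-1}$ is the sum of the inverse squared distances from each column to the span of the others. Each term has mean at most $N/(m-1)\le1/x$. So $\mathbb E\,n(Cx;Y)\le C^2xN$, and interlacing gives $\mathbb E\,n(x;W_0)\le CxN$.

To pass from the mean to (19), sum a $1/x$-Lipschitz cutoff between $\mathbf 1_{[0,x]}$ and $\mathbf 1_{[0,2x]}$ over the singular values. This sum is $K/x$-Lipschitz in the standard Gaussian entries of $\sqrt NG_r$. Gaussian concentration proves (19).

**Step 2: removing the regularization.** Fix a small $\epsilon$, and suppose the coranks are at most $\epsilon N/4$. Put $W=\hat{\mathbf r}+\hat{\mathbf q}X_r$. Then $P_hW$ differs from $\hat{\mathbf r}W_0$ by rank at most $\epsilon N/2$. At most $\epsilon N/4$ of the $r_i$ are below $e^{-2\sqrt{K/\epsilon}}$. By (19), outside a negligible event,
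$$n(\varsigma;P_hW)\le\epsilon N,\qquad\varsigma=e^{-C/\sqrt\epsilon},$$
with $C$ independent of $\epsilon$.

Condition on $G_r$ and $G_z$. Let $Q=W^TP_hW$, and let $P$ be its spectral projection on $[\varsigma^2,\infty)$. Comparing row covariances,
$$G_hP_hW\overset{d}{=}\varsigma GP+G'(Q-\varsigma^2P)^{1/2},$$
with independent Ginibre matrices $G,G'$. Given $G'$, the matrix $J$ has the form required in Proposition 9, with $A=\varsigma\hat{\mathbf p}$. Indeed, by Cauchy–Schwarz, any $j\le\epsilon N$ diagonal entries of $A$ have product at least
$$\exp\big(-\sqrt{KNj}-Cj/\sqrt\epsilon\big)\ge e^{-C'\sqrt{Nj}},$$
with $C'$ independent of $\epsilon$. Taking $\epsilon$ small, we obtain $\eta>0$ such that

$$\operatorname{av}(\Psi_J^\eta-\Psi_J)\le\delta\quad\text{on }\mathcal E,\text{ outside a negligible event.}\tag{20}$$

**Step 3: concentration of the regularized potential.** Let $J^0$ be the matrix with each $X_k$ replaced by $G_k$. Lemma 8 gives $\mathbb E|\det(\lambda-J^0)|^2\ge e^{-CN}$ on $\mathbb D$. By the Gaussian tail of the norms, there is $K_1\ge3$ such that the event $\max_k\|G_k\|>K_1$ contributes at most half of this expectation.

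Let $F_\lambda(X)$ be $\Psi_J^\eta(\lambda)$, evaluated after projecting each $X_k$ onto the convex set $\{\|X\|\le K_1\}$ in the Hilbert–Schmidt metric. This function is $C/(\eta\sqrt N)$-Lipschitz in that metric. It is therefore $C/(\eta N)$-Lipschitz in the standard Gaussian coordinates.

Put $\bar F(\lambda)=\mathbb EF_\lambda(G)$. Since $\mathbb E\|X_k-G_k\|_{\rm HS}^2\le10cN$,
$$\mathbb E\operatorname{av}|F_\lambda(X)-\bar F|\le C\eta^{-1}(\sqrt c+1/N)\le\delta/2$$
for $c$ small. The average inside the expectation has the same Lipschitz constant as $F_\lambda$. Gaussian concentration gives

$$\operatorname{av}|\Psi_J^\eta-\bar F|\le\delta\quad\text{on }\mathcal E,\text{ outside a negligible event.}\tag{21}$$

**Step 4: identification.** By the choice of $K_1$ and the Gaussian exponential moment bound for Lipschitz functions,
$$\mathbb E|\det(\lambda-J^0)|^2\le2\,\mathbb Ee^{2NF_\lambda(G)}\le2e^{2N\bar F+C/\eta^2}.$$
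Lemma 8 now gives $\Phi_\nu\le\bar F+o(1)$, uniformly on $\mathbb D$.

Conversely, Lemma 8 gives $\mathbb E\operatorname{av}e^{2N(\Psi_{J^0}-\Phi_\nu)}\le30N^2$. So $\operatorname{av}(\Psi_{J^0}-\Phi_\nu)\le\delta$ with probability tending to one. Applying (20) and (21) to $J^0$, we deduce the deterministic inequality $\operatorname{av}(\bar F-\Phi_\nu)\le3\delta$. Therefore $\operatorname{av}|\bar F-\Phi_\nu|\le3\delta+o(1)$.

Applying (20) and (21) to $J$ now gives $\operatorname{av}|\Psi_J-\Phi_\nu|\le6\delta$ on $\mathcal E$, outside a negligible event. Take a 1-Lipschitz test function vanishing at $0$, cut it off between the radii $R/2$ and $3R/4$, and mollify it at scale $\sqrt\delta$. Its Laplacian is then $O(\delta^{-1/2})$. Since $\mu_J-\mu_\nu=\frac1{2\pi}\Delta(\Psi_J-\Phi_\nu)$, we get $d_W(\mu_J,\mu_\nu)\le C\sqrt\delta$. Renaming $\delta$ finishes the proof. ∎

*Proof of Theorem 2.* Condition on the initial state and drives. Then reveal the matrix–vector products in (1) in order, through step $t$. Each argument is determined by what has already been revealed, so each new product imposes a linear constraint on one Gaussian matrix.

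The conditional law of the weights is therefore (18). Here $P_k$ projects orthogonally to the $t$ arguments of $X_k$, and $H_k=X_k(I-P_k)$ is known. The diagonal matrices in (2) are also known. If some $\|H_k\|>3$, then $\mathcal E$ is impossible. Otherwise $\nu_t\in\mathcal P_K$, and Proposition 10 applies. ∎

## Appendix D. Fixed points: proof of Theorem 4

Call a state $\mathbf h$ *bad* if $\mathcal E$ holds and $d_W(\mu_{J(\mathbf h)},\mu_{\nu(\mathbf h)})>\delta$. The fixed points are the states $\mathbf h=\phi(\mathbf y)$ for which $\mathbf y$ is a zero of

$$
F(\mathbf y)=\mathbf y-\mathbf u_h-a_hX_h\mathbf v(\mathbf y),\qquad
\mathbf v(\mathbf y)=\sigma(a_rX_r\phi(\mathbf y)+\mathbf u_r)\odot\phi(\mathbf y).
$$

**Fixed points away from the origin.** Let $O=\{\mathbf y:|\phi(\mathbf y)|>e^{-N^2}\}$, and condition on $X_r,X_z$ with norms at most $3$. On $O$, the field $F$ is smooth, Gaussian and nondegenerate at each point. For such a field and a Borel weight $w\ge0$, the Kac–Rice formula states that

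$$
\mathbb E\sum_{\mathbf y\in O:F(\mathbf y)=0}w(\mathbf y,X_h)
=\int_O\mathbb E\big[w\,|\det F'(\mathbf y)|\ \big|\ F(\mathbf y)=0\big]\,\varrho(\mathbf y)\,d\mathbf y,
$$

where $\varrho(\mathbf y)$ is the density of $F(\mathbf y)$ at $0$. See Azaïs and Wschebor (2009, Theorems 6.2 and 6.4, Proposition 6.5). The formula extends from continuous to Borel weights because both sides define measures in $(\mathbf y,X_h)$.

Take $w$ to be the indicator that $\phi(\mathbf y)$ is bad. On $\mathcal E$ we have $|\det F'|\le C^N$.

The value $\varrho(\mathbf y)$ is an isotropic centered Gaussian density evaluated at $\mathbf y-\mathbf u_h$, with variance $a_h^2|\mathbf v|^2/N$. Every reset gate is at least $e^{-C\sqrt N}$, so this variance lies in $[e^{-3N^2},a_h^2]$. Rounding it up to a power of two costs at most a factor $2^{N/2}$. Summing over the $O(N^2)$ possible powers gives a deterministic function $\bar\varrho\ge\varrho$ with $\int\bar\varrho\le C^N$.

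Now average over $X_r,X_z$. The expected number of bad fixed points in $O$ is at most
$$C^N\sup_{\mathbf y\in O}\mathbb P_{\mathbf y}\big(\phi(\mathbf y)\text{ is bad}\big).$$
Under $\mathbb P_{\mathbf y}$, the matrices $X_r,X_z$ are Ginibre and, given them, $X_h$ is conditioned on $F(\mathbf y)=0$.

Condition further on $X_r\phi(\mathbf y)$ and $X_z\phi(\mathbf y)$. This fixes the diagonal matrices and leaves weights of the form (18) with corank one. As in Appendix C, either $\mathcal E$ is impossible or Proposition 10 applies. The expected number is therefore at most $C^Ne^{-c\omega_N}$.

**Fixed points near the origin.** If $|\mathbf h|\le e^{-N^2}$, then on $\mathcal E$ we have $\|J(\mathbf h)-J(0)\|\le Ce^{-N^2}$, and the same bound holds for the diagonal data. The eigenvalues of any two $N\times N$ matrices $A,B$ can be matched to within $4(\|A\|+\|B\|)^{1-1/N}\|A-B\|^{1/N}$ (Bhatia, 1997, Section VIII.1). Hence $d_W(\mu_{J(\mathbf h)},\mu_{J(0)})=o(1)$.

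Uniform continuity on $\mathcal P_K$ gives $d_W(\mu_{\nu(\mathbf h)},\mu_{\nu(0)})=o(1)$. So Theorem 2 at the single state $0$, with tolerance $\delta/2$, covers all these states.

Adding $\mathbb P(\mathcal E^c)\le3e^{-N/2}$ to the two error probabilities proves the theorem. ∎

## Appendix E. Mean-field limit and outliers: proof of Theorem 6

### E.1 The bulk

The Gram–Schmidt procedures of Section 4.4 never degenerate. By induction, $y_j$ contains $g_{h,j}$ with a positive coefficient. So $h_j$ and $r_{j+1}h_j$ are strictly increasing in $g_{h,j}$, while their predecessors do not depend on it. The induction starts from $\mathbb Eh_0^2>0$.

At finite $N$, apply Gram–Schmidt to the successive arguments of each $X_k$, normalizing to length $\sqrt N$. By the conditioning in Appendix C, the images $\mathbf g_{k,j}$ of these vectors are independent standard Gaussian vectors.

Compare each network vector with the vector obtained by evaluating its mean-field counterpart, neuron by neuron, on $\mathbf h_0$, the biases and the $\mathbf g_{k,j}$. By induction their difference is $o(\sqrt N)$ in probability. Indeed, the Gram–Schmidt coefficients converge by the law of large numbers and nondegeneracy, and the maps in (1) and (3) are Lipschitz. Thus $\nu_t\to\bar\nu$, and the empirical versions of the averages in (5) and (8) converge. Theorems 1 and 2 give $\mu_{J_t}\to\mu_{\bar\nu}$.

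In the mean-field model, $r$ depends only on $u_r$ and the $g_{r,j}$. It is therefore independent of $(z,p,s)$. Substituting into (5) gives
$$\det(I-T)=-\mathcal S,\qquad\det T=-T_{12}\,\mathbb Eq^2\le0 .$$
So the smaller eigenvalue of $T$ is nonpositive, and $\kappa-1$ has the sign of $\mathcal S$.

Finally, either $z$ is constant and $\mathcal S(z)=\infty$, or $z$ has a positive density on $(0,1)$ and $\mathcal S=\infty$ on that interval. In both cases (6) equals $\overline{\{\mathcal S\ge0\}}$. This proves (a).

### E.2 The resolvent outside the bulk

Fix a compact set $\Omega\subset\mathbb C\setminus\Sigma_t$ and condition as in Appendix C. Let $\mathcal G$ be the matrix $\mathcal X$ of (9) with $G_k$ in place of $X_k$. Every $z_i$ lies in the mean-field support of $z$, so $L_0^{-1}$ is bounded on $\Omega$.

The empirical matrix $T$ converges uniformly on $\Omega$ to a limit with $\kappa<1$. With probability tending to one, there is thus a fixed $w_0>1$ for which $w_0^{2j}\|T^j\|$ decays geometrically, uniformly on $\Omega$.

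We use the following theorem of Bandeira, Boedihardjo and van Handel (2023). Let $H=A_0+\sum_ag_aA_a$ be an $n\times n$ Hermitian matrix, with independent standard real Gaussians $g_a$. Let $H_{\rm free}$ be obtained by replacing the $g_a$ with free standard semicircular variables. Put $\sigma_0^2=\|\sum_aA_a^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Then, with probability at least $1-e^{-x^2}$, the spectrum of $H$ lies within
$$C\big(\sqrt{v\sigma_0}\,(\log n)^{3/4}+vx\big)$$
of the spectrum of $H_{\rm free}$.

For $|w|\le w_0$, write $Y=wL_0^{-1}\mathcal G=\sum_ag_aY_a$. Realize the semicircular variables as $\ell_a+\ell_a^*$ on Fock space, where $\ell_a^*\ell_b=\delta_{ab}$. Then $Y_{\rm free}=\Lambda+\Lambda'$, with $\Lambda=\sum_aY_a\otimes\ell_a$ and $\Lambda'=\sum_aY_a\otimes\ell_a^*$. We have

$$I-Y_{\rm free}=(I-\Lambda')(I-\Lambda)-\mathbb E[Y^2]\otimes1 .\tag{22}$$

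Let $S$ be the variance matrix of $\mathcal G$. Then $\mathbb E[\mathcal GL_0^{-1}\mathcal G]_{ij}=S_{ij}(L_0^{-1})_{ji}$. As $L_0^{-1}$ is a direct sum of bounded $2\times2$ blocks, $\|\mathbb EY^2\|=O(1/N)$.

Let $B$ be the matrix of squared moduli of the entries of $L_0^{-1}$. We can write $S=N^{-1}\Pi\Theta^T$. The columns of $\Pi$ are $(\mathbf s^2,\mathbf q^2)$ and $(\mathbf p^2,0)$, and the columns of $\Theta$ are the indicators of the two blocks. Direct multiplication gives $N^{-1}\Theta^TB\Pi=T$.

If $Z$ is a product of $j$ independent copies of $Y$, then $\|\Lambda^j\|^2=\|\mathbb EZ^*Z\|$ and $\|\Lambda'^j\|^2=\|\mathbb EZZ^*\|$. Integrate the copies one at a time. This bounds the two norms by $C|w|^{2j}$ times the largest entries of $\mathbf 1^T(BS)^j$ and $(SB)^{j-1}S\mathbf 1$, respectively. Hence
$$\|\Lambda^j\|^2,\ \|\Lambda'^j\|^2\le Cw_0^{2j}\|T^{j-1}\| .$$
By (22) and Neumann series, $I-Y_{\rm free}$ has a uniformly bounded inverse.

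Apply the quoted theorem to the Hermitization of $I-Y$, for which $\sigma_0=O(1)$ and $v=O(N^{-1/2})$, at each point of a finite net of $(\lambda,w)$. With probability tending to one, $(I-Y)^{-1}$ is bounded uniformly for $\lambda\in\Omega$ and $|w|\le w_0$. Cauchy's estimate in $w$ then gives

$$\|(L_0^{-1}\mathcal G)^j\|\le Cw_0^{-j}\quad\text{for all }j.\tag{23}$$

Next, fix $j\ge1$. For deterministic unit vectors $x,x'$ and bounded deterministic diagonal matrices $B_i$,

$$\mathbb E\,|x^TG_{k_1}B_1G_{k_2}\cdots B_{j-1}G_{k_j}x'|^2=O(1/N).\tag{24}$$

Indeed, each Wick pairing contributes $N^{-j}$, two bounded inner products, and a factor $O(N)$ for each closed index loop. A pairing joins row indices to row indices and column indices to column indices, whereas each $B_i$ joins a column index to a row index. Each loop therefore uses at least two of the $2(j-1)$ diagonal factors, and there are at most $j-1$ loops.

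By (23), (24) and the Neumann series, for deterministic $x,x'$ of bounded norm,

$$
x^T\big[(L_0-\mathcal G)^{-1}-L_0^{-1}\big]x'\to0,\qquad x^T(L_0-\mathcal G)^{-1}\mathcal G\,x'\to0\tag{25}
$$

in probability. The convergence is uniform on $\Omega$ by equicontinuity.

### E.3 The outliers

Let $Q$ be the block diagonal $2N\times2t$ matrix whose two blocks contain the unit Gram–Schmidt vectors of $\mathbf h_0,\dots,\mathbf h_{t-1}$ and of $\mathbf r_1\odot\mathbf h_0,\dots,\mathbf r_t\odot\mathbf h_{t-1}$. By (18), $\mathcal X-\mathcal G=(\mathcal X-\mathcal G)QQ^T$. Therefore

$$
\frac{\det(\lambda-J_t)}{\det(L_0-\mathcal G)}=\det\big(I_{2t}-Q^T(L_0-\mathcal G)^{-1}(\mathcal X-\mathcal G)Q\big).
$$

The matrices $Q$ and $\mathcal XQ$ are fixed by the conditioning. By (25), the right side equals $\det(I_{2t}-Q^TL_0^{-1}\mathcal XQ)+o(1)$. By E.1, this converges to $f(\lambda)$, uniformly on $\Omega$.

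The same Schur complement and finite-rank reduction apply to the operators $\mathsf X_k$ on $L^2$. They show that, for $\lambda\notin\operatorname{supp}z$, we have $f(\lambda)=0$ exactly when $\lambda\in\operatorname{spec}\mathsf J_t$. The function $f$ is holomorphic on the connected set $\mathbb C\setminus\operatorname{supp}z$. It is not identically zero, because $\mathsf J_t$ is bounded.

Consequently, with probability tending to one, $J_t$ has no eigenvalue in a given compact set disjoint from $\Sigma_t\cup\operatorname{spec}\mathsf J_t$. By Hurwitz's theorem it has an eigenvalue near each zero of $f$ outside $\Sigma_t$. By (a) it has eigenvalues near each point of $\Sigma_t$. Since $\|J_t\|$ is bounded on $\mathcal E$ and the limiting set is compact, this proves (b). ∎
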